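# A Tight Lower Bound for Solving Non-convex Partially-Decoupled Games by Optimization Subproblems of Bounded Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers for non-convex dynamic games, such as the FALCON algorithm of Outland and Arya, replace the game by a sequence of optimization problems. This work determines how far that strategy can go when every subproblem is solved globally. We consider $N\ge2$ single integrators in an $n$-dimensional box, with $T\ge7$ stages, stage costs bounded in $\mathcal C^2$, and an open-loop Nash equilibrium that is assumed to exist. First-order stationarity limits the gain from a deviation of radius $r$ to $O(Tr^2)$. We show that a bound $\varepsilon$ smaller than this by a sufficiently large constant factor requires $\Omega((T/\varepsilon)^{Nn})$ subproblems, if evaluating each objective uses a bounded number of trajectories. The bound is unconditional, allows randomization, and is matched by tabulating the game on a grid. We also consider subproblems that are Lipschitz optimal control problems, assembled stage by stage and solved to inverse-polynomial accuracy. One such subproblem suffices at state dimension $O((1+Tr^2/\varepsilon)^{n/2})$. A logarithmic factor below this dimension, deterministic methods need $\Omega((T/\varepsilon)^{(N-1)n})$.

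## Nomenclature

| Symbol | Meaning |
|---|---|
| $N,\ n,\ T$ | number of agents, state dimension of one agent, horizon |
| $(\cdot)^i,\ (\cdot)^{-i},\ (\cdot)_k$ | agent $i$, the other agents, timestep $k$ |
| $\varepsilon,\ r$ | permitted gain and radius of a deviation, with $0<\varepsilon\le T$ and $0<r\le1$ |
| $H,\ \kappa$ | $T/\varepsilon$ and $Tr^2/\varepsilon$ |
| $q,\ d,\ \gamma$ | number of iterations, subproblem width, solver tolerance in $(0,1]$ |
| $\lambda$ | $\log_2(2TH/\gamma)$ |
| $c,\ C$ | positive constants depending only on $N$ and $n$, which may change between uses |

## I. Introduction

Dynamic games model racing, pursuit-evasion, and spacecraft proximity operations. Because software for single-agent trajectory optimization is mature, game solvers commonly work through a sequence of simpler problems. iLQGames [2] uses linear-quadratic approximations, ALGAMES [3] uses an augmented Lagrangian, and DG-SQP [4] uses quadratic programs. Outland and Arya [1] introduced partially-decoupled generalized Nash equilibrium problems (PDGNEPs), in which each agent controls only its own state. Their FALCON algorithm augments the state and minimizes one convex potential per iteration.

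The solution concept in [1, Definition II.2] excludes every profitable deviation, whereas the proof of [1, Theorem IV.8] ends at the Karush–Kuhn–Tucker (KKT) conditions. One could try to close this gap with better potentials, more auxiliary states, random restarts, or a global solver for non-convex subproblems. We ask how many iterations such an improved method needs.

Existing lower bounds do not settle this question. The classical bounds for global optimization [5] count function evaluations, and their examples are solved by one global minimization. The exponential query bounds for stationary points of min-max problems [6, 7] are likewise defeated by one global minimization of the residual. Kontogiannis, Panageas, and Pollatos [8] prove PLS-hardness of local equilibria beyond first-order accuracy, but their games have a common cost, so one global minimization again suffices. Closest in spirit is the work of Hazan and Koren [9]. They show that best-response oracles give a quadratic speedup, and no more, for mixed equilibria of zero-sum matrix games. We consider pure equilibria and let the method design its own objectives.

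We define two kinds of subproblem. A *pointwise* subproblem of width $d$ has an arbitrary objective whose evaluation reads the game at $d$ points per stage. A *stagewise* subproblem of width $d$ is a Lipschitz optimal control problem with $d$ states, each stage of which may use the whole corresponding stage of the game. For single integrators in a box, with $\mathcal C^2$-bounded costs, $T\ge7$, and an existing equilibrium, we prove the following.

| Method | Iterations required | For widths | Width at which one subproblem suffices |
|---|---|---|---|
| Pointwise, randomized | $cH^{Nn}/d^2$ | $d\le c\kappa^n$ | $C(1+\kappa)^n$ |
| Stagewise, deterministic | $cH^{Nn}/(d\lambda)^2$ | $d\le c\kappa^{n/2}/\lambda$ | $C(1+\kappa)^{n/2}$, with $\gamma=c/H$ |

Tabulating the game takes $CH^{Nn}$ plain evaluations. Thus, at fixed width and for $\kappa$ above a constant, global solution of pointwise subproblems saves at most a constant factor. The lower bounds apply to every class of PDGNEPs that contains these games. The upper bounds are proved only for this class, which has no shared constraints.

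Several tools are adapted from earlier work. Hiding a zero row in a table is the classical way to defeat nondeterministic queries [10, 11]. Comparing the rows of two tables, and the pruning argument used for it, follow the communication bounds of Impagliazzo and Williams [12]. Freezing rows is a simple form of the density restoration used in [13]. The stagewise upper bound combines the Nikaido–Isoda gap [14], the use of a deviator's continuation value as a state [15], and approximation by paraboloids [16]. The contribution here is the game construction and the matching bounds that it yields.

Section II defines the games and methods. Section III constructs the hard games, and Section IV proves the bounds. Section V discusses consequences for existing solvers, and Section VI concludes.

## II. Problem Formulation

We work with the time-discretized game that a solver receives. Fix $N\ge2$ and $n\ge1$, and let $X=[0,1]^n$.

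**Problem 1 (Single-Integrator PDGNEP).** Agent $i$ starts at a given $x_0^i\in X$, obeys $x_{k+1}^i=x_k^i+u_k^i$, and must stay in $X$. Its strategy is identified with $x^i=(x_1^i,\dots,x_T^i)\in X^T$. Writing $x_k\in X^N$ for the joint state, it minimizes

$$J^i(x)=\sum_{k=0}^{T-1}\ell_k^i(x_k,x_{k+1}).$$

We write $\ell_k=(\ell_k^1,\dots,\ell_k^N)$. The dependence on $k$ amounts to appending a clock to the state.

**Definition II.1 (Approximate Equilibrium).** The regret of agent $i$ is

$$\rho^i(x)=J^i(x)-\inf\{J^i(y,x^{-i}) : y\in X^T,\ \|y-x^i\|_\infty\le r\}.$$

A profile $x$ is an *$(\varepsilon,r)$-equilibrium* if $\rho^i(x)\le\varepsilon$ for every $i$. Zero regret with $r=1$ is the open-loop Nash equilibrium of [1].

**Assumption 1.** Each $\ell_k^i$ is $\mathcal C^2$, and $|\ell_k^i|$, $\|\nabla\ell_k^i\|$, and $\|\nabla^2\ell_k^i\|$ are at most $1$.

**Assumption 2.** The game has an open-loop Nash equilibrium.

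*Remark.* By Taylor's theorem, $\rho^i\le nTr^2$ at any KKT point. Stationarity therefore suffices when $\kappa\le1/n$, and $\kappa$ measures the requested improvement over it.

A subproblem asks for a *$\gamma$-minimizer* of an objective $\Phi$, meaning a point $s$ with $\Phi(s)\le\inf\Phi+\gamma$.

**Definition II.2 (Pointwise Subproblem).** A pointwise subproblem of width $d$ has a variable $s$ in a nonempty subset of a Euclidean space of any dimension. For each $s$ and each stage $k$, it lists at most $d$ points of $X^N\times X^N$. The objective $\Phi(s)\in[0,\infty]$ is an arbitrary prescribed function of $s$ and of the values and derivatives of the $\ell_k$ at the listed points. The solver returns a $\gamma$-minimizer together with those values and derivatives. If there is only one choice of $s$, the subproblem is called an *evaluation*.

**Definition II.3 (Stagewise Subproblem).** A stagewise subproblem of width $d$ has variables $s_0,\dots,s_T\in[0,1]^d$ and objective

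$$\Phi(s)=\Psi(s)+\sum_{k=0}^{T-1}\varphi_k(s_k,s_{k+1}).$$

The method chooses an arbitrary function $\Psi$ with values in $[0,\infty]$. For each $k$, it also chooses an arbitrary rule that converts the entire function $\ell_k$ into a function $\varphi_k$ that takes values in $[-1,1]$ and is $1$-Lipschitz for $\|\cdot\|_\infty$. The solver returns a $\gamma$-minimizer.

**Definition II.4 (Methods).** An iteration of a *pointwise method* of width $d$ solves one pointwise subproblem of that width. An iteration of a *stagewise method* of width $d$ makes one evaluation and then solves one stagewise subproblem, both of that width. A method has unlimited memory and computation, but it learns about the costs only from the replies. After at most $q$ iterations it outputs a profile. Its guarantee must hold for every solver that gives valid replies.

## III. Construction of the Hard Games

We first embed finite games into Problem 1. We then build a finite game whose approximate equilibria identify equal rows of hidden tables.

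### A. Smooth Embedding

Divide $X$ into cells of side $1/K$, indexed by $Z=\{0,\dots,K-1\}^n$. Write $[y]$ for the cell of $y$, with any fixed convention on boundaries, and extend this notation to profiles. All agents start at cell centers.

Fix a smooth $1$-periodic function $\chi_0:\mathbb R\to[0,1]$ that vanishes near the integers and has $\chi_0(1/2)=1$ and $\chi_0''(1/2)<0$. Set $\chi(y)=\prod_{j=1}^n\chi_0(Ky_j)$.

Consider a finite game with stage costs $g_k^i:Z^N\times Z^N\to[-3,3]$ and total costs $G^i=\sum_kg_k^i$. Its embedding has stage costs

$$\ell_k^i(x,x')=\sigma\Big(g_k^i([x],[x'])\prod_{j=1}^N\chi(x^j)\chi(x'^j)+7\big(1-\chi(x'^i)\big)\Big),\qquad \sigma=\frac{c_0}{K^2}.\tag{1}$$

These functions are smooth because $\chi$ vanishes near cell boundaries. Assumption 1 holds for a small $c_0\in(0,1]$ depending only on $N$ and $n$. The value and all derivatives of $\ell_k$ at one point depend on $g_k$ only at the cells of that point.

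**Lemma III.1 (Transfer of Equilibria).**

1. Every profile of cell centers is a KKT point at which each agent's Hessian in its own strategy is positive definite.
2. The centers of a pure equilibrium of the finite game form an open-loop Nash equilibrium.
3. Let $r\ge1/K$, let $x$ be an $(\varepsilon,r)$-equilibrium, and let $a=[x]$. If the centers of $\tilde a\in Z^T$ are within $r$ of $x^i$, then $G^i(a)-G^i(\tilde a,a^{-i})\le12N\varepsilon/\sigma$.

*Proof.* Put $e^i=\sum_{k=1}^T(1-\chi(x_k^i))$. Moving agent $i$ to the centers of its cells removes $7\sigma e^i$ from its cost. Each node appears in two stages, so the terms containing $g_k^i$ change by at most $6\sigma e^i$ in total. Centering therefore gains at least $\sigma e^i$.

Part 1 follows because $e^i$ grows quadratically away from the centers, which are interior points. For part 2, a deviation costs at least as much as its centered version, and $J^i=\sigma G^i$ on centered profiles.

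In part 3, centering is a permitted deviation, so $e^j\le\varepsilon/\sigma$ for every $j$. If $y$ denotes the centers of $\tilde a$, then (1) gives

$$\frac{J^i(x)}\sigma\ge G^i(a)-6\sum_{j\ne i}e^j,\qquad \frac{J^i(y,x^{-i})}\sigma\le G^i(\tilde a,a^{-i})+6\sum_{j\ne i}e^j.$$

Subtracting and using $J^i(x)-J^i(y,x^{-i})\le\varepsilon$ proves the claim. ∎

### B. The Finite Game

Agent $N$ will profit by pointing to a position at which two selected rows differ. Agent 1 can then reverse the sign of that profit, as in matching pennies. Both agents can be content only if the rows agree.

Let $p$ be an even divisor of $K$, let $p'\in\{1,p\}$, and let the integer $L\ge1$ satisfy $2L+1\le(pp')^n$. Two cells $z,z'$ are in the same *$p$-patch* if $\lfloor z/p\rfloor=\lfloor z'/p\rfloor$ coordinatewise, and $p'$-patches are defined likewise. The *sign* $\varsigma(z)$ is $+1$ if the first coordinate of $z$ is even and $-1$ otherwise. The *twin* of $z$ is obtained by flipping the last binary digit of that coordinate. Twins have opposite signs and share a $p$-patch.

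To a pair $(a,a')\in Z^N\times Z^N$ we attach a mark and a row.

- The *mark* $\mu\in\{-L,\dots,L\}$ is a fixed surjective function of $(a^N\bmod p',\ a'^N\bmod p)$.
- The *row* records all of $(a,a')$ except the position of $a^N$ in its $p'$-patch, the position of $a'^N$ in its $p$-patch, and which of two twins $a'^1$ is.

The number of rows is

$$R=\frac{K^{2Nn}}{2(pp')^n}.\tag{2}$$

A *table* $A$ assigns a string $A_\alpha\in\{0,1\}^L$ to each row $\alpha$. For a pair with row $\alpha$ and mark $\mu$, set

$$\langle A\rangle(a,a')=\varsigma(a'^1)\,\operatorname{sgn}(\mu)\,A_\alpha[\,|\mu|\,],$$

with value $0$ when $\mu=0$.

Split the nodes $1,\dots,7m$ into $m=\lfloor T/7\rfloor$ consecutive *blocks* of seven nodes. Each block has its own two tables $A$ and $B$. Within a block, write the joint cells as $a_0,\dots,a_6$ and let

$$h=\langle A\rangle(a_1,a_2)-\langle B\rangle(a_5,a_4)\in\{-2,\dots,2\}.$$

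Agent 1 pays $-h$. It also pays $3$ for each change of its sign from node 2 to node 3 or from node 3 to node 4. Agent $N$ pays $h$, plus $3$ for each of the following conditions that fails:

1. $a_1^N$ is in the $p'$-patch of $a_0^1$.
2. $a_3^N$ equals $a_2^N$ and is in the $p$-patch of $a_3^1$.
3. $a_4^N=a_3^N$.
4. $a_5^N$ is in the $p'$-patch of $a_6^1$.

All other costs are zero, including those between blocks. Every stage cost lies in $[-3,3]$. Each table occurs in exactly one stage, and no stage contains two tables. After embedding, the data at one point depend on at most one table entry.

A profile *selects* the row $\alpha$ of $(a_1,a_2)$ and the row $\alpha'$ of $(a_5,a_4)$. It *solves* the block if $A_\alpha=B_{\alpha'}$.

**Lemma III.2 (Equilibria and Equal Rows).**

1. Suppose every block has a row $\alpha$ with $A_\alpha=B_\alpha$, and that either $p'=1$ or these common strings are zero. Then the finite game has a pure equilibrium.
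2. If a profile does not solve a block, then agent 1 or agent $N$ can gain at least $1$ by moving its cells in that block within their $p$-patches.

*Proof.* For part 1, choose in each block a pair $(a_1,a_2)$ with row $\alpha$ and mark $0$. Set $a_4=a_2$, $a_5=a_1$, $a_3^N=a_2^N$, and $a_0^1=a_6^1=a_1^N$. Choose $a_3^1$ in the $p$-patch of $a_2^N$ with the sign of $a_2^1$. The remaining cells are arbitrary. All costs are zero.

Agent 1 cannot change the marks, so its deviations leave $h=0$ and cannot gain. A deviation of agent $N$ that incurs a penalty in a block costs at least $3-2>0$ there. One that incurs no penalty keeps both selected rows equal to $\alpha$. If the common string is zero, then $h=0$. If $p'=1$, then $(a_1,a_2)=(a_5,a_4)$ still holds, and again $h=0$. The other agents have zero cost.

For part 2, agent 1 can use twins to give nodes 2, 3, and 4 either common sign. This preserves rows and marks and removes its penalties. The two signs give opposite values of $h$, so agent 1 can make its cost in the block at most $0$. It therefore gains at least $1$ if it currently pays a penalty or if $h\le-1$.

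Otherwise, $h\ge0$ and agent 1 has the same sign at nodes 2 and 4. Agent $N$ can move to a common position within its $p'$-patches at nodes 1 and 5, and to a common position within its $p$-patches at nodes 2, 3, and 4. This preserves the rows and every condition that held, and it sets both marks to any desired common value $\mu$. Choose $|\mu|$ to be a position at which $A_\alpha$ and $B_{\alpha'}$ differ, and choose the sign of $\mu$ to make $h=-1$. The gain is at least $1$. ∎

### C. Choice of Scales

**Lemma III.3 (Scales).** Let $T\ge7$. Suppose either that $L\le c\kappa^n$ and we take $p'=p$, or that $L\le c\kappa^{n/2}$ and we take $p'=1$. Then $p$ and $K$ can be chosen so that

$$\max\{8,\ cH^{Nn}/L\}\le R\le H^{Nn}$$

and, for all tables, the cells of every $(\varepsilon,r)$-equilibrium solve more than half of the blocks.

*Proof.* Let $p$ be the least even positive integer with $(pp')^n\ge2L+1$. Then $(pp')^n\le CL$. Put $c_1=\sqrt{c_0/(700N)}$. If the constant in the hypothesis is small, then $p\le c_1\sqrt\kappa/2$.

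Let $K$ be the largest multiple of $p$ not exceeding $c_1\sqrt H$. Since $\kappa=r^2H\le H$, we have $K\ge c_1\sqrt H/2$ and $p/K\le r$. Equation (2) gives $cH^{Nn}/L\le R\le H^{Nn}$. Decreasing the constant in the hypothesis also ensures $R\ge8$.

Suppose at least $m/2$ blocks are unsolved. Costs add over blocks, so Lemma III.2 gives one agent a deviation within its $p$-patches that gains at least $m/4\ge T/56$. This deviation has radius at most $p/K\le r$. Lemma III.1 bounds its gain by

$$12N\varepsilon K^2/c_0\le12T/700<T/56,$$

which is a contradiction. ∎

## IV. Complexity Analysis

We prove the lower bound for each kind of method and then give the upper bounds.

### A. Pointwise Methods

**Theorem IV.1 (Pointwise Lower Bound).** Let $T\ge7$ and $1\le d\le c\kappa^n$. Suppose a randomized pointwise method of width $d$ returns an $(\varepsilon,r)$-equilibrium with probability at least $1/2$ on every instance of Problem 1 satisfying Assumptions 1 and 2. Then, whatever the tolerance $\gamma$,

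$$q\ge c\,H^{Nn}/d^2.$$

*Proof.* Apply Lemma III.3 with $L=2d$ and $p'=p$. In every block set $B=0$, and independently generate $A$ as follows. Draw a table $A^\circ$ with exactly one $1$ per row, at independent uniform positions. Draw a uniform row $\alpha$, and obtain $A$ by setting that row to zero. Lemmas III.1 and III.2 give Assumption 2. A profile solves the block exactly when it selects row $\alpha$ of $A$.

Fix a well-ordering of the possible variables $s$. Let the solver return the $s$ with the lexicographically least *key* $(\lfloor\Phi(s)/\gamma\rfloor,s)$. This is a valid reply. Now fix the method's random choices and the tables of all blocks but one. A *run* is the sequence of replies, stopped after $q$ iterations. It is defined even for tables that violate Assumption 2.

A reply *touches* a row if one of its listed points, at the stage containing the table, belongs to that row. A run touches at most $qd$ rows. We use the following observation.

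> (∗) Suppose two tables differ only in row $\alpha$ and the same subproblem is posed for both. If the reply for the first does not touch $\alpha$, then the reply for the second is identical or has a strictly smaller key.

This holds because the first reply has the same key and the same data under both tables.

Let $A'$ be obtained from $A^\circ$ by redrawing the position of the $1$ in row $\alpha$. Each of $A^\circ$ and $A'$ is independent of $\alpha$, so each of their runs touches $\alpha$ with probability at most $qd/R$. If neither does, applying (∗) in both directions at each iteration shows that the runs coincide. Hence

$$\Pr[\text{the runs on }A^\circ\text{ and }A'\text{ differ}]\le2qd/R.\tag{3}$$

Let $\mathcal E$ be the event that the run on $A^\circ$ does not touch $\alpha$ but differs from the run on $A$. This event is determined by $(A^\circ,\alpha)$. Condition on such a pair in $\mathcal E$. At the first difference, (∗) shows that the reply $s$ for $A$ has a smaller key than the reply for $A^\circ$.

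The value $\Phi(s)$ depends on at most $d$ entries of row $\alpha$. With probability at least $1-d/L=1/2$, the redrawn $1$ avoids them. In that case $s$ has the same key under $A'$ as under $A$, so the runs on $A^\circ$ and $A'$ differ at this iteration or earlier. By (3), $\Pr[\mathcal E]\le4qd/R$.

The runs on $A$ and $A^\circ$ therefore differ with probability at most $5qd/R$. The output on $A^\circ$ selects $\alpha$ with probability $1/R$. Thus each block is solved with probability at most $(5qd+1)/R$.

By Markov's inequality, more than half of the blocks are solved with probability at most $2(5qd+1)/R$. Lemma III.3 requires this to be at least $1/2$. Since $R\ge8$, it follows that $q\ge R/(40d)\ge cH^{Nn}/d^2$. ∎

### B. Stagewise Methods

A stagewise subproblem can inspect a whole table, so it can find a zero row at once. We therefore use both tables. An adversary keeps a nonempty set of *candidates* for each table, such that every combination of candidates is consistent with all replies so far.

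**Lemma IV.2 (Answering One Iteration).** There is an integer $1\le b\le Cd\lambda$ such that any iteration of a stagewise method of width $d$ can be answered while keeping at least a $2^{-b}$ fraction of every candidate set.

*Proof.* The evaluation depends on at most $d$ entries of each table. Keeping the most common pattern retains at least a $2^{-d}$ fraction.

For the subproblem, let $\nu=\lceil8T/\gamma\rceil$. Define $\hat\varphi_k$ by rounding the arguments, and then the value, of $\varphi_k$ down to multiples of $1/\nu$. Then $\hat\Phi=\Psi+\sum_k\hat\varphi_k$ is within $2T/\nu\le\gamma/4$ of $\Phi$. Any $\gamma/2$-minimizer of $\hat\Phi$ is therefore a valid reply.

Consider a table at stage $k$ with $S$ candidates. A *class* consists of the candidates for which $\hat\varphi_k$ takes a specified value at a specified grid point. There are at most $\Gamma=(\nu+1)^{2d}(2\nu+1)$ classes. Repeatedly discard any nonempty class with fewer than $S/\Gamma$ remaining members. Each class is discarded at most once, so fewer than $S$ candidates are lost. Some candidates survive, and every nonempty class now has at least $S/\Gamma$ members.

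Let $\theta_k$ be the pointwise minimum of $\hat\varphi_k$ over the survivors. At stages without a table, let $\theta_k=\hat\varphi_k$. Reply with a $\gamma/2$-minimizer $s$ of $\Psi+\sum_k\theta_k$. For each table, keep the surviving class that attains $\theta_k(s_k,s_{k+1})$.

For every remaining game, $\hat\Phi\ge\Psi+\sum_k\theta_k$ everywhere, with equality at $s$. The reply is thus valid, and we may take $b=d+\lceil\log_2\Gamma\rceil$. ∎

**Theorem IV.3 (Stagewise Lower Bound).** Let $T\ge7$, $d\ge1$, and $d\lambda\le c\kappa^{n/2}$. Suppose a deterministic stagewise method of width $d$ and tolerance $\gamma$ returns an $(\varepsilon,r)$-equilibrium of every instance of Problem 1 satisfying Assumptions 1 and 2. Then

$$q\ge c\,H^{Nn}/(d\lambda)^2.$$

In particular, $q\ge cH^{(N-1)n}$ throughout this range of widths.

*Proof.* Apply Lemma III.3 with $p'=1$ and

$$L=2\big(b+\lceil2Nn\log_2H\rceil+2\big)\le Cd\lambda.$$

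Since $R\le H^{Nn}$, we have $R^2\,2^{b-L/2}\le1/4$.

*Maintaining the candidates.* Initially all tables are candidates. The adversary will declare some rows *frozen*, and all candidates in a set agree on its frozen rows. Between iterations it maintains two properties in each block.

- (a) In either candidate set, an unfrozen row takes any given value on at most a $2^{-L/2}$ fraction of the set.
- (b) No frozen string of $A$ equals a frozen string of $B$.

Both hold initially. After an iteration is answered by Lemma IV.2, the fractions in (a) are at most $2^{b-L/2}$.

Let $\mathcal A$ and $\mathcal B$ be the two candidate sets. Remove from $\mathcal A$ each table in which an unfrozen row equals a frozen string of $B$. This removes a fraction of at most $R^2\,2^{b-L/2}\le1/2$. Then, while some row and value violate (a) in $\mathcal A$, keep only the tables with that value and freeze the row. Finally, perform the same two operations on $\mathcal B$, using the updated frozen strings of $A$. Properties (a) and (b) now hold again.

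For a set $\mathcal A$ with $F$ frozen rows, put

$$D=L(R-F)-\log_2|\mathcal A|\ge0.$$

Initially $D+F=0$. Answering and removing together raise $D+F$ by at most $b+1$. Freezing a row lowers $D$ by at least $L/2$ and raises $F$ by one, so it does not raise $D+F$. At termination, every candidate set therefore has $D+F\le q(b+1)$.

*Making the output wrong.* Suppose the output selects rows $\alpha$ and $\alpha'$ in a block. If both are frozen, their strings differ by (b). Otherwise, by symmetry, suppose row $\alpha'$ of $B$ is unfrozen.

Order the strings, and let $z$ be a median of $A_\alpha$ over $\mathcal A$. By (a), $B_{\alpha'}=z$ on at most a quarter of $\mathcal B$. Hence at least $3/8$ of $\mathcal B$ has $B_{\alpha'}$ strictly on one side of $z$. At least half of $\mathcal A$ has $A_\alpha$ equal to $z$ or on the other side. Keep these two subsets. The output now solves the block for no pair of candidates, and both sets have $D+F\le q(b+1)+2$.

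*Keeping an equilibrium.* Call a row *thin* in a candidate set if it takes at most half of the $2^L$ possible values. The size of the set is at most the product of the numbers of values taken by its rows. Consequently, at most $D$ unfrozen rows are thin, and at most $D+F$ rows are thin in all.

Suppose $2q(b+1)+4<R$. Then each block has a row that is thin in neither set, so some candidates $A$ and $B$ agree on that row. Choose such a pair in every block. By Lemmas III.1 and III.2, the resulting game satisfies Assumption 2. All replies were valid for it, but the output solves no block, contradicting Lemma III.3.

Hence $q\ge(R-4)/(2b+2)\ge cH^{Nn}/(d\lambda)^2$. The last assertion follows from $d\lambda\le c\kappa^{n/2}\le cH^{n/2}$. ∎

### C. Matching Upper Bounds

Fix a profile $x$ and an agent $i$. Let $Q_0=\{x_0^i\}$, and let $Q_k=\{y\in X:\|y-x_k^i\|_\infty\le r\}$ for $k\ge1$. Let $\Delta_k(y,y')$ be the change in $\ell_k^i$ when the agent replaces $(x_k^i,x_{k+1}^i)$ by $(y,y')$. Define

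$$V_T=0,\qquad V_k(y)=\min_{y'\in Q_{k+1}}\big[\Delta_k(y,y')+V_{k+1}(y')\big]\quad(y\in Q_k).\tag{4}$$

Then $V_0(x_0^i)=-\rho^i(x)$. Because the dynamics are decoupled, $V_k$ has only $n$ variables. This is why the exponents of the critical widths do not involve $N$.

**Lemma IV.4 (Compressing the Value of a Deviation).** Under Assumption 1, let $\tau=\varepsilon/(2NT)$. There is an $M\le C(1+\kappa)^{n/2}$ with the following property. For every $x$, $i$, and $1\le k<T$, there are pairs $(\xi_j,v_j)\in\mathbb R^n\times\mathbb R$, $1\le j\le M$, with entries bounded by $CT$, such that

$$W(y)=\min_{j\le M}\big[\|y\|^2-\xi_j\cdot y+v_j\big]\tag{5}$$

satisfies $V_k\le W\le V_k+\tau$ on $Q_k$.

*Proof.* For a vector $\xi$, put $U_\xi(z)=V_k(z)-\|z\|^2+\xi\cdot z$ and $v(\xi)=\max_{Q_k}U_\xi$. The paraboloid with coefficients $(\xi,v(\xi))$ exceeds $V_k(y)$ by $v(\xi)-U_\xi(y)\ge0$.

Fix $y\in Q_k$. Let $y'$ attain the minimum in (4), and put $g=\nabla_y\Delta_k(y,y')$. Assumption 1 gives $V_k(z)\le V_k(y)+g\cdot(z-y)+\frac12\|z-y\|^2$ on $Q_k$. Therefore

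$$U_\xi(z)-U_\xi(y)\le(\xi+g-2y)\cdot(z-y)-\tfrac12\|z-y\|^2\le\tfrac12\|\xi-(2y-g)\|^2.$$

As $(y,y')$ ranges over $Q_k\times Q_{k+1}$, the vector $2y-g$ stays in a ball of radius $Cr$ whose center has norm at most $C$. Let the $\xi_j$ form a $\sqrt\tau$-net of this ball, and set $v_j=v(\xi_j)$. The net needs at most $C(1+\kappa)^{n/2}$ points. The bound on the entries follows from $|V_k|\le2T$. ∎

**Theorem IV.5 (Upper Bounds).** Under Assumptions 1 and 2, each of the following suffices to find an $(\varepsilon,r)$-equilibrium of Problem 1 deterministically:

1. $CH^{Nn}$ evaluations of width one.
2. One pointwise subproblem of width $C(1+\kappa)^n$.
3. One stagewise subproblem of width $C(1+\kappa)^{n/2}$, with $\gamma=c/H$.

*Proof.* Replace each stage cost by its tangent plane at the nearest point of a $(4H)^{-1/2}$-net. This changes a stage cost by at most $\varepsilon/(8T)$, so it changes each regret by at most $\varepsilon/4$. An exact equilibrium has modified regrets of at most $\varepsilon/4$. Any profile with modified regrets of at most $\varepsilon/2$ is an $(\varepsilon,r)$-equilibrium.

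For part 1, such a net of $X^N\times X^N$ needs at most $CH^{Nn}$ points. Read one point at every stage in each iteration, and then output a profile with modified regrets of at most $\varepsilon/2$.

For part 2, the regret of agent $i$ at $x$ involves $\ell_k^i$ only on $Q_k\times Q_{k+1}$, with the other agents held at $x$. A net of this box needs at most $C(1+\kappa)^n$ points. Let $\Phi(x)$ be $4/\varepsilon$ times the largest modified regret computed from these nets. Then $\inf\Phi\le1$, so every $\gamma$-minimizer has modified regrets of at most $\varepsilon/2$.

For part 3, let the state $s_k$ contain $x_k$ and $M$ coefficient pairs for each agent, in the ranges given by Lemma IV.4. Through (5), these define functions $W_k^i$ for $1\le k<T$. Set $W_0^i=W_T^i=0$, and use the given $x_0$ at stage zero. With superscripts denoting the agent, define

$$P_k(s_k,s_{k+1})=\sum_{i=1}^N\ \max_{y\in Q_k^i,\ y'\in Q_{k+1}^i}\big[W_k^i(y)-\Delta_k^i(y,y')-W_{k+1}^i(y')\big].$$

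Evaluate each bracket along that agent's best deviation. The $W$ terms telescope, giving $\sum_kP_k\ge\sum_i\rho^i(x)$ for every $s$.

At an exact equilibrium, choose the coefficients of Lemma IV.4. Since $V_0=V_T=0$, we then have $V_k\le W_k^i\le V_k+\tau$ at every node. By (4), every bracket is at most $\tau$, so $\inf\sum_kP_k\le NT\tau=\varepsilon/2$. Any $\varepsilon/2$-minimizer therefore contains an $(\varepsilon,r)$-equilibrium.

Finally, $P_k$ depends on the game only through $\ell_k$. The endpoints of the boxes $Q_k^i$ are $1$-Lipschitz in $x_k$. After the coefficients are rescaled to $[0,1]$, both $|P_k|$ and its Lipschitz constant are at most $CT$. Take $\varphi_k=P_k/(CT)$, $\Psi=0$, and $\gamma=\varepsilon/(2CT)$. ∎

## V. Consequences for Game Solvers

### A. Sequential Convexification

An iteration of FALCON reads the game along a reference trajectory and a trial trajectory. Its convex program, multiplier update, and trust-region update use only data already read. It is therefore simulated by two evaluations of width one.

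Theorem IV.1 applies to FALCON and to every variant that adds random restarts, higher derivatives, global best responses, or global minimization of merit functions of bounded width. Once $\kappa$ exceeds a constant, none of these can guarantee an $(\varepsilon,r)$-equilibrium in fewer iterations than tabulation, up to a constant factor. For three planar agents, the worst-case count is of order $(T/\varepsilon)^6$. By Lemma III.1, this remains true if the game is promised to have an interior equilibrium at which every agent satisfies the second-order sufficient conditions.

### B. Problems That Need Only One Subproblem

Non-convexity alone is not an obstacle for these methods. One pointwise subproblem of width one computes a global best response to any accuracy. Another minimizes the KKT residual.

Exact potential games [17] are also easy. Fix a profile $\bar x$, and let $z^{(i)}$ take its first $i$ strategies from $x$ and the rest from $\bar x$. Up to a constant, the potential equals

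$$\sum_{i=1}^N\big[J^i(z^{(i)})-J^i(z^{(i-1)})\big].$$

One pointwise subproblem of width $N+1$ therefore gives an $(\varepsilon,1)$-equilibrium. Theorem IV.1 thus separates games that have a potential from games whose convexified subproblems can be given one.

### C. The Existence Assumption

Consider the games in the proof of Theorem IV.1 with $A=A^\circ$ in every block. Every centered profile satisfies the KKT and second-order sufficient conditions, by Lemma III.1. However, no block can be solved, so Lemma III.3 shows that there is no $(\varepsilon,r)$-equilibrium. Assumption 2 therefore cannot be omitted. Moreover, the optimality conditions reached in the proof of [1, Theorem IV.8] do not imply the solution concept of [1, Definition II.2].

## VI. Conclusions

For single-integrator games with $\mathcal C^2$-bounded costs and an existing equilibrium, we determined the cost of going beyond first-order stationarity by sequential optimization. At fixed pointwise width, a sufficiently large constant-factor improvement costs $\Theta((T/\varepsilon)^{Nn})$ iterations. For large $\kappa=Tr^2/\varepsilon$, a single stagewise reformulation becomes possible at state dimension $\kappa^{n/2}$, up to a logarithmic factor at inverse-polynomial tolerance. These bounds count subproblems and do not include the time needed to solve them.

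Three questions remain open here. The stagewise lower bound is proved only for deterministic methods. The factor $d^{-2}$ is not shown to be optimal at intermediate widths. Finally, shared constraints may increase the width needed for a single reformulation.

## References

[1] Outland, B., and Arya, V., "A Fast Convergent Algorithm for Solving Non-convex Partially-Decoupled Generalized Nash Equilibrium Problems," arXiv:2606.28617, 2026.

[2] Fridovich-Keil, D., Ratner, E., Peters, L., Dragan, A. D., and Tomlin, C. J., "Efficient Iterative Linear-Quadratic Approximations for Nonlinear Multi-Player General-Sum Differential Games," *ICRA*, 2020.

[3] Le Cleac'h, S., Schwager, M., and Manchester, Z., "ALGAMES: A Fast Augmented Lagrangian Solver for Constrained Dynamic Games," *Autonomous Robots*, Vol. 46, 2022.

[4] Zhu, E. L., and Borrelli, F., "A Sequential Quadratic Programming Approach to the Solution of Open-Loop Generalized Nash Equilibria," *ICRA*, 2023.

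[5] Nemirovsky, A. S., and Yudin, D. B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[6] Daskalakis, C., Skoulakis, S., and Zampetakis, M., "The Complexity of Constrained Min-Max Optimization," *STOC*, 2021.

[7] Bernasconi, M., Castiglioni, M., Celli, A., and Hollender, A., "Min-Max Optimization Requires Exponentially Many Queries," arXiv:2605.13806, 2026.

[8] Kontogiannis, A., Panageas, I., and Pollatos, V., "The Computational Complexity of Avoiding Strict Saddle Points in Constrained Optimization," arXiv:2604.02285, 2026.

[9] Hazan, E., and Koren, T., "The Computational Power of Optimization in Online Learning," *STOC*, 2016.

[10] Baker, T. P., and Selman, A. L., "A Second Step Toward the Polynomial Hierarchy," *Theoretical Computer Science*, Vol. 8, 1979.

[11] Santha, M., "Relativized Arthur–Merlin versus Merlin–Arthur Games," *Information and Computation*, Vol. 80, 1989.

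[12] Impagliazzo, R., and Williams, R., "Communication Complexity with Synchronized Clocks," *CCC*, 2010.

[13] Göös, M., Kamath, P., Pitassi, T., and Watson, T., "Query-to-Communication Lifting for $\mathrm{P}^{\mathrm{NP}}$," *CCC*, 2017.

[14] Nikaido, H., and Isoda, K., "Note on Non-cooperative Convex Games," *Pacific Journal of Mathematics*, Vol. 5, 1955.

[15] Fernandes, A., and Phelan, C., "A Recursive Formulation for Repeated Agency with History Dependence," *Journal of Economic Theory*, Vol. 91, 2000.

[16] Gaubert, S., McEneaney, W., and Qu, Z., "Curse of Dimensionality Reduction in Max-Plus Based Approximation Methods: Theoretical Estimates and Improved Pruning Algorithms," *CDC-ECC*, 2011.

[17] Monderer, D., and Shapley, L. S., "Potential Games," *Games and Economic Behavior*, Vol. 14, 1996.
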